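# Caste, Class, or Merit: How Voluntary Claims Can Decide Among Rules for Overlapping Reservations in India

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sönmez and Ünver propose three rules that would open India's reservation for Economically Weaker Sections (EWS) to the poor of every caste: EWS-first, EWS-last, and meritorious. We ask what remains of this choice when applicants decide which memberships to claim. Suppose scores are known, claims are made in merit order, and each applicant cares first about her own selection and then about her community. Under *every* rule that obeys the Supreme Court's mandates, every pure subgame perfect equilibrium selects the EWS-first recipients if communities are castes, the EWS-last recipients if they are income classes, and the meritorious recipients if society is one community. The first two conclusions assume that the named outcome has maximum size. For communities that act collectively in oversubscribed markets, we characterize the overlap structures in which equilibrium shares are unique and independent of the rule. Finally, suppose self-interested applicants must claim a single category before the examination. With independent scores of bounded likelihood ratio and reserves of fixed proportions, every equilibrium of the existing rule differs from the meritorious outcome in $O(\sqrt q)$ of $q$ positions in expectation. This rate is tight.

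> *… the Caste System is not merely a division of labour. It is also a division of labourers.*
> B. R. Ambedkar, *Annihilation of Caste* (1936)

## 1. Introduction

India sets aside public positions for Scheduled Castes (SC), Scheduled Tribes, and Other Backward Classes. A 2019 amendment added a reserve for Economically Weaker Sections and closed it to these groups. In *Janhit Abhiyan v. Union of India* (2022), a divided Supreme Court upheld the exclusion, reasoning in part that its removal would confer double benefits.

Sönmez and Ünver (2024) show that the exclusion can be removed in three ways that obey the mandates of *Indra Sawhney v. Union of India* (1992). Processing EWS last disturbs the current outcome least. Processing it first reflects the dissent. Processing all reserves together selects the most meritorious recipients. They present these as competing policies among which the designer should remain neutral.

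### 1.1. Who Chooses the Rule?

That comparison takes memberships as given. Yet, as Sönmez and Ünver point out, declaring one's caste is voluntary. They also criticize the current law for denying EWS status even to those who give up their caste protections. What happens if applicants have that option?

Take one SC position, one EWS position, and three applicants. The best is a poor member of SC, the second is a poor member of a forward caste, and the third is a non-poor member of SC. The EWS-last and meritorious rules select the first two. If the best applicant claims only EWS, however, every lawful rule must select the first and the third. This is the EWS-first outcome. At no cost to herself, she has reversed the processing order in favor of her caste.

### 1.2. Three Rules as Three Equilibria

We show that each of the three rules describes the equilibrium behavior of applicants with a particular motive.

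Theorem 1 considers applicants who know the scores, claim in merit order, and break ties in favor of their community. Caste solidarity yields EWS-first, class solidarity yields EWS-last, and concern for society as a whole yields the meritorious outcome, whenever the outcome in question has maximum size. This holds for every lawful rule and needs no agreement among applicants. A restriction on disclosure can protect EWS-last (Proposition 2).

Theorem 2 finds the boundary of this irrelevance. For communities that maximize their numbers of positions in oversubscribed markets, it characterizes the overlap structures in which equilibrium shares are unique and independent of the rule. India's structure qualifies, by caste and by class. Adding a second caste-neutral reserve that overlaps with EWS would disqualify it by caste.

Theorem 3 drops solidarity and knowledge of the scores. Each applicant picks one category before the examination, and the existing rule is left as it is. Under the conditions on scores and reserve sizes stated in Section 3.4, every equilibrium is within $O(\sqrt q)$ recipients of the meritorious outcome in expectation, however many people apply.

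### 1.3. Organization of the Rest of the Paper

Section 2 presents the model. Section 3 states the results and ends with the related literature. Section 4 returns to the judgment, and Section 5 concludes. Proofs are in the Appendices.

## 2. Model and Preliminary Analysis

### 2.1. Vertical Reservations and Claims

A finite set $\mathcal I$ of individuals with distinct scores $\sigma_i$ competes for $q$ identical positions. "Better" means higher-scoring. Each reserved category $v\in\mathcal R$ has $q^v\ge 0$ positions, and the remaining $q^o$ positions are open.

Individual $i$ belongs to the categories $\rho_i\subseteq\mathcal R$ and submits a **claim** $d_i\subseteq\rho_i$. Under **free claims**, any subset is allowed. Under **single claims**, an individual with $\rho_i\neq\emptyset$ names exactly one category.

A **matching** for a profile $d$ gives each individual at most one position and gives reserved positions only to those who claim them. Those who obtain a position are **selected**, or **recipients**.

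### 2.2. Lawful Rules

The mandates of *Indra Sawhney* are non-wastefulness, no justified envy, and compliance with vertical protections. They force the open positions to go to the best individuals, whatever is claimed (Sönmez and Ünver, 2024, Lemma 3). Call the remaining individuals **contenders**. What is left of the mandates is one condition.

**Definition 1.** A matching is **lawful** for $d$ if the open positions go to the $\min\{q^o,|\mathcal I|\}$ best individuals and

> **(L)** whenever an unselected contender claims $v$, all $q^v$ positions of $v$ are held by better contenders.

A **lawful rule** is any function that assigns a lawful matching to each claim profile.

If nobody claims two categories, the lawful matching is unique: each category takes its best claimants among the contenders. This is India's existing **Over-and-Above (O&A)** rule. The following consequence of (L) is immediate.

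**Lemma 1.** *If a contender claims $v$, and fewer than $q^v$ better contenders claim $v$, then every lawful matching selects her.*

### 2.3. The Three Outcomes

In the **Indian structure**, $\mathcal R=\mathcal R^0\cup\{e\}$. Each individual belongs to at most one caste category in $\mathcal R^0$, and the members of the EWS category $e$ are called **poor**. The following matchings are computed from the true profile $\rho$, after the open positions are filled.

- **EWS-first:** $e$ takes its best members, and then each caste category takes its best remaining members.
- **EWS-last:** each caste category takes its best members, and then $e$ takes its best remaining members.
- **Meritorious:** contenders are considered from best to worst. Each is accepted if she and those already accepted can all be given reserved positions. This definition applies to any overlap structure.

All three are lawful for $\rho$ (Sönmez and Ünver, 2024, Lemmas 1 and 2 and Proposition 3).

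A matching has **maximum size** if no matching for $\rho$ has more recipients. The meritorious matching always does. A market is **oversubscribed** if each $v$ has at least $q^v$ contenders with $\rho_i=\{v\}$. In that case all three matchings fill every reserved position.

A set $A$ **Gale dominates** $B$ if, for every $t$, it has at least as many members with score at least $t$.

Self-interest alone does not discriminate among the three outcomes when scores are known.

**Proposition 1.** *Suppose scores are known, single claims are made simultaneously, and each individual cares only about being selected. The pure Nash equilibrium matchings of the O&A rule are exactly the matchings that are lawful for $\rho$.*

## 3. Equilibrium Foundations for Three Competing Choice Rules

### 3.1. The Case of Solidarity

Partition $\mathcal I$ into **communities**. Each individual has a complete and transitive preference over sets of recipients.

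**Definition 2.** A member $i$ of community $g$ shows **solidarity** if she strictly prefers $S$ to $S'$ in each of these cases:

1. $i\in S\setminus S'$;
2. $i\in S\cap S'$ and $|S\cap g|>|S'\cap g|$;
3. $i\in S\cap S'$, the sets $S\cap g$ and $S'\cap g$ are distinct and of equal size, and the first Gale dominates the second.

Solidarity only breaks ties: nobody gives up her own position for others. Members of a community need not have the same preference.

In the **sequential game**, scores and memberships are commonly known, and individuals announce claims publicly from best to worst. The rule is then applied. A pure subgame perfect equilibrium exists by backward induction.

**Theorem 1.** *Consider the Indian structure, with free or single claims, and any lawful rule. Suppose everyone shows solidarity, with communities and a target matching given by one row of the table.*

| Communities | Target |
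|---|---|
| each caste category, and the forward castes | EWS-first |
| the poor, and the non-poor | EWS-last |
| all of $\mathcal I$ | meritorious |

*In every pure subgame perfect equilibrium of the sequential game, each community obtains at least as many positions as under the target. If the target has maximum size, the equilibrium recipients are exactly those of the target.*

The rule may depend on the claims in any way, including ways designed to punish concealment. No such device succeeds. The theorem also covers O&A with single claims, so a reform that merely lets applicants pick their category can produce any of the three outcomes.

The size condition cannot be dropped. Delete the third applicant from the example in Section 1.1. EWS-first then selects only the best applicant, who may equally well claim SC and leave room for the second.

### 3.2. Protecting the EWS-last Outcome

Under **linked claims**, a member of a caste category may claim EWS only if she also claims her caste. Claims are otherwise free.

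**Proposition 2.** *Consider the Indian structure with linked claims, and apply the EWS-last procedure to the claims. Each recipient of the EWS-last matching for $\rho$ is selected if she claims all her categories, whatever others claim.*

Suppose this matching has maximum size, scores are known, and everyone ranks her own selection first. Then every pure equilibrium selects exactly its recipients, whatever the secondary motives and the order of moves.

### 3.3. When Is the Choice of a Rule Irrelevant?

We now allow arbitrary overlaps and let communities act collectively. A **structure** lists the categories, the communities, and for each community $g$ a family $\mathcal K_g$ of possible membership sets, closed under taking subsets. A market for the structure has arbitrary capacities and individuals, with $\rho_i\in\mathcal K_g$ for each $i\in g$.

In the **community game**, communities simultaneously choose free claims for their members. Each maximizes its number of recipients.

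**Definition 3.** A structure is **determinate** if every oversubscribed market has shares $(n_g)$ with the following property. Under every lawful rule, the community game has a pure Nash equilibrium, and every such equilibrium gives each $g$ exactly $n_g$ positions.

Community $g$ **uses** $v$ if $\{v\}\in\mathcal K_g$. A category is **shared** if at least two communities use it. A **bridge** of $g$ is a pair of distinct shared categories $\{u,v\}\in\mathcal K_g$.

**Theorem 2.** *A structure is determinate if and only if*

*(a) the two categories of each bridge have only two users between them, and*

*(b) no category lies in bridges of two different communities.*

*In that case, in every oversubscribed market, each community has a strategy that guarantees it $n_g$ positions under every lawful rule. If there are no bridges, these strategies do not depend on scores, and the shares are those obtained by processing the shared categories first.*

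In the Indian structure with castes as communities, only $e$ is shared. With classes as communities, only the caste categories are shared, and nobody belongs to two of them. Neither case has a bridge, and the shares are those of EWS-first and EWS-last, respectively.

Since the guarantees then hold for every score vector at which the market is oversubscribed, organized communities need no information about scores. If oversubscription is certain, the same expected shares arise in every Bayes–Nash equilibrium, and also if the rule is drawn by lottery.

By contrast, two overlapping reserves that are both open to every caste form a bridge of each caste, which violates (b).

### 3.4. The Case of Self-Interest Before the Examination

Claims are often filed before scores exist. Fix any membership profile and let $k=|\mathcal R|$.

In the **examination game**, each individual privately observes a signal from a finite set. All then make single claims simultaneously, scores are realized, and O&A is applied. Each maximizes her own probability of selection. The game is finite, so a Bayes–Nash equilibrium exists, possibly in mixed strategies. We make two assumptions.

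- **(A1)** The pairs (signal, score) are independent across individuals. Given any signal, a score has a density on $[0,1]$ with values in $[1/L,L]$.
- **(A2)** $q^v\ge\alpha q$ for every $v\in\mathcal R$, where $\alpha>0$.

Only the ranking of scores matters, so (A1) is a bound on likelihood ratios. After a common rescaling, it covers bounded abilities plus logistic noise of any fixed scale. Distributions may differ across individuals and categories.

Let $S$ be the set of recipients in the game, and let $M$ be the meritorious set for the true memberships and the realized scores.

**Theorem 3.** *There is a constant $K=K(k,L,\alpha)$ such that, under (A1) and (A2), every Bayes–Nash equilibrium of the examination game satisfies*

$$\mathbb E\,|S\triangle M|\le K\sqrt q .$$

*The order is tight. For every even $q\ge144$, there is a market with the Indian structure, $k=2$, $L=1$ and $\alpha=1/2$, in which every strategy profile gives $\mathbb E\,|S\triangle M|\ge\sqrt q/48$.*

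The bound does not depend on the number of applicants or on how the categories overlap. The intuition is that applicants move toward categories with lower cutoffs. This nearly equalizes cutoffs wherever memberships permit, and such cutoffs nearly support the meritorious matching. Proposition 1 shows why some uncertainty is needed.

### 3.5. Related Literature

The model and the three rules are due to Sönmez and Ünver (2024), who build on Sönmez and Yenmez (2022). The distributional role of processing order is developed by Kominers and Sönmez (2016), Dur et al. (2018), Pathak et al. (2024), and Doğan, Imamura, and Yenmez (2026). In these papers the order is an instrument of the designer. Theorems 1 and 2 identify when applicants take it over.

Aygün and Bó (2021), Sönmez and Yenmez (2022), Aziz and Brandl (2021), and Huang and Lee (2026) study whether an applicant can help *herself* by withholding eligibility. Aziz and Brandl also ask whether an *unselected* applicant can affect others, a form of the bossiness of Satterthwaite and Sonnenschein (1981). Theorem 1 concerns selected applicants who keep their positions while changing those of others, and it determines the resulting equilibria under all lawful rules. Using a tie-breaking motive to select equilibria is familiar from implementation theory (Dutta and Sen, 2012).

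Proposition 1 is a simple variant of known results linking equilibria of application games to stability (Alcalde and Romero-Medina, 2000). Theorem 3 draws on the view of cutoffs as prices (Azevedo and Leshno, 2016) and on the equalization principle of Wardrop (1952). Its contribution is the link to the meritorious rule, with a sharp finite-market rate for every equilibrium.

## 4. The "Double Benefits" Argument Revisited

The majority in *Janhit Abhiyan* considered the exclusion necessary to prevent an excessive advantage for backward classes. Sönmez and Ünver offer two replies. First, under EWS-last, the added membership has only a corrective role. Second, the law does not even let an applicant avoid double benefits by relinquishing her caste protections.

Our results show that the remedies suggested by these two replies conflict. Suppose applicants may relinquish caste protections and claim EWS. Under caste solidarity and the conditions of Theorem 1, the outcome is EWS-first, even if the law prescribes EWS-last and even if nobody may claim two categories. This is the lawful outcome least favorable to the forward-caste poor: by Lemma 1, those of them whom it selects are selected by every matching that is lawful for $\rho$.

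This does not make the exclusion necessary. By Proposition 2, a court that wants EWS-last can obtain it by requiring EWS claimants to declare their caste. A court that shares the dissent's concern for mobility into EWS may find that caste solidarity supplies that mobility unaided.

## 5. Epilogue: Informed Neutrality About Claims

A neutral account of the three policies should say who may claim what, and when. These administrative details can determine the recipients even where the choice rule cannot.

Our analysis covers one institution without horizontal reservations. Theorem 1 uses known scores and the merit order of moves, and Theorem 3 excludes common shocks to relative scores. Which motives Indian applicants actually have is an empirical question that we leave open.

# Appendices

## A. Technical Preliminaries for the Proofs

A set of contenders is **assignable** if all its members can be given reserved positions under $\rho$. These sets are the independent sets of a matroid (Edmonds and Fulkerson, 1965). The meritorious rule is the greedy algorithm, so it selects a contender exactly when the better contenders do not span her. The selected contenders Gale dominate every assignable set (Gale, 1968).

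**Lemma 2.** *Let $P_1,\dots,P_r$ be disjoint subsets of a set $X$ of individuals, and let $m_j\le|P_j|$. Let $T$ consist of the $m_j$ best members of each $P_j$ and the $p$ best remaining members of $X$ (all of them, if fewer remain). Then $T$ Gale dominates every union of at most $m_j$ members of each $P_j$ and at most $p$ further members of $X$.*

*Proof.* Let $S$ be such a union and $U=\{i\in X:\sigma_i\ge t\}$. Then

$$|S\cap U|\le\min\Big\{|U|,\ p+\sum_j\min\{m_j,|P_j\cap U|\}\Big\}=|T\cap U|.\qquad\blacksquare$$

The next lemma shows that nearly equalized cutoffs nearly produce the meritorious set. Write $x_i=1-\sigma_i\in(0,1)$, so that smaller is better. Fix single claims, suppose every $q^v$ is positive, and let $S$ be the set of O&A recipients. Let the **cutoff** $X_v$ be the largest $x_i$ among holders of $v$ if $v$ is full, and $1$ otherwise.

**Lemma 3.** *Let $\gamma\ge1$. Suppose $X_w\le\gamma X_v$ whenever some contender claims $v$ and belongs to $w$. If $i\in S\triangle M$ claims $v$, then*

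$$\gamma^{-k}X_v\le x_i\le\gamma^kX_v .$$

*Proof.* Only contenders matter. Draw an arrow $v\to w$ if some contender claims $v$ and belongs to $w$. Suppose $H$ is a set of full categories with no arrow leaving it. Contenders who claim a category in $H$ belong to no category outside $H$, and the holders of $H$ exhaust its capacity. Hence these holders span every contender who claims a category in $H$.

Suppose $x_i>\gamma^kX_v$, so that $i\notin S$. Let $H$ consist of $v$ and the categories reachable from it. Their cutoffs are at most $\gamma^{k-1}X_v<x_i$, so they are filled by contenders better than $i$. These contenders span $i$, and therefore $i\notin M$.

Suppose $x_i<\gamma^{-k}X_v$, so that $i\in S$. Let $H$ consist of the categories with cutoff below $x_i$ and those reachable from them. Their cutoffs are below $\gamma^{k-1}x_i<X_v\le 1$, so they are full and $v\notin H$. Now consider a contender better than $i$.

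- If she claims a category in $H$, the holders of $H$ span her.
- If she claims a category outside $H$, its cutoff is at least $x_i$, so she is in $S\setminus\{i\}$.
- If she belongs to no category, she is a loop of the matroid.

Thus the contenders in $S\setminus\{i\}$ span all contenders better than $i$. They do not span $i$, since the contenders in $S$ are assignable. Hence $i\in M$. ∎

## B. Proofs

### B.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* An unselected contender gains by switching to $v\in\rho_i$ exactly when $v$ is not filled by better contenders. So a profile is an equilibrium exactly when its matching satisfies (L) for $\rho$.

Conversely, take a matching that is lawful for $\rho$. Let holders of reserved positions claim the categories they hold, and let the others make any single claim. The matching is lawful for these claims, so it is their O&A outcome, and the profile is an equilibrium. ∎

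*Proof of Proposition 2.* Let $\tau$ be the EWS-last matching for $\rho$, and let $i$ be a contender whom it selects. If $\tau(i)$ is a caste category, Lemma 1 applies.

Suppose $\tau(i)=e$, and consider a better contender $j$ who competes at the EWS stage under the actual claims. If $\tau$ gave $j$ a caste position, she would be among the $q^c$ best contenders of her caste $c$. As claims are linked, she would have claimed $c$ and received it before the EWS stage. So $\tau$ gives her no caste position. Being poor and better than $i$, she has $\tau(j)=e$. There are fewer than $q^e$ such $j$, so $i$ is selected. ∎

### B.2. Proof of Theorem 1

The open recipients never change, so all sets below are restricted to contenders. Let $\tau$ be the target and $T$ its set of recipients. Fix an equilibrium $s$ and a community $g$, and list $T\cap g$ from best to worst as $i_1,\dots,i_m$.

For $0\le\ell\le m$, let **play $\ell$** be the play in which each of $i_1,\dots,i_\ell$ claims only her category under $\tau$, while everyone else follows $s$. Let $S_\ell$ be its set of recipients. Thus $S_0$ is the equilibrium outcome.

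**Step 1.** *The individuals $i_1,\dots,i_\ell$ belong to $S_\ell$.*

Take $j\le\ell$ and put $v=\tau(i_j)$. If $v=e$ in the first row of the table, or $v\in\mathcal R^0$ in the second, then $i_j$ is among the $q^v$ best contenders belonging to $v$. Lemma 1 applies.

In every other case, all members of $v$ lie in $g$. Those better than $i_j$ are in $T$, because $\tau$ is lawful for $\rho$. They are therefore among $i_1,\dots,i_{j-1}$ and claim only their categories under $\tau$. Fewer than $q^v$ of them claim $v$, and Lemma 1 applies again.

**Step 2.** *If $|S_\ell\cap g|=|T\cap g|$, then $T\cap g$ Gale dominates $S_\ell\cap g$.*

*First row.* Let $c$ be the category of $g$, treating the forward castes as a category with no positions. If $\tau$ leaves a position of $c$ vacant, then $T\cap g=g$ and the claim is trivial.

Otherwise, for some $r$, the set $T\cap g$ consists of the $r$ best poor members of $g$ and the $q^c$ best remaining members. At most $q^c$ members of $S_\ell\cap g$ hold positions of $c$. Since this set has size $q^c+r$, at least $r$ of its members are poor. Lemma 2 applies.

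*Second row.* A non-poor member of $T$ is selected whenever she claims her caste, by Lemma 1, and is otherwise unselected. So $s$ has her claim it at every history, and she belongs to every $S_\ell$. This settles the case in which $g$ is the non-poor.

Let $g$ be the poor, and let $m_c$ be the number of positions of $c\in\mathcal R^0$ that they hold under $\tau$. In play $\ell$ they hold at most $m_c$ positions of $c$. If $\tau$ fills $c$, this is because the non-poor members of $T$ hold the other $q^c-m_c$. If not, it is because $c$ has only $m_c$ poor contenders. Apply Lemma 2 with the poor members of the castes as the sets $P_j$, and with $p=q^e$.

*Third row.* This is Gale's theorem.

**Step 3.** Call $\ell$ *good* if $S_\ell\cap g=T\cap g$ or $|S_\ell\cap g|>|T\cap g|$. By Step 1, $m$ is good. Suppose $\ell\geq1$ is good and $\ell-1$ is not.

Plays $\ell-1$ and $\ell$ agree until $i_\ell$ moves. She follows $s$ in the former, and all later movers follow $s$ in both. By subgame perfection, she weakly prefers $S_{\ell-1}$ to $S_\ell$. She belongs to $S_\ell$ by Step 1, so solidarity implies that $i_\ell\in S_{\ell-1}$ and

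$$|S_{\ell-1}\cap g|\ge|S_\ell\cap g|\ge|T\cap g|.$$

Since $\ell-1$ is not good, both inequalities are equalities. Hence $S_\ell\cap g=T\cap g\neq S_{\ell-1}\cap g$. By Step 2 she strictly prefers $S_\ell$, a contradiction.

It follows that $0$ is good for every community, which is the first assertion. If $\tau$ has maximum size, no community can then have strictly more positions than under $\tau$. Therefore $S_0=T$. ∎

### B.3. Proof of Theorem 2

**Sufficiency.** Open positions add a constant to each payoff, so we ignore them. Call an individual *flexible* if she belongs to at least two shared categories.

For communities $g\neq h$, let the *block* $B_{gh}$ consist of the categories that lie in bridges of $g$ and are used by $h$. Conditions (a) and (b) imply the following.

- The blocks are disjoint, and only $g$ and $h$ use categories in $B_{gh}$.
- The shared categories of a flexible member of $g$ all lie in one block $B_{gh}$.
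- No member of $h$ who belongs to a category in $B_{gh}$ is flexible.

Define a profile $d^*$ of single claims. An individual with no shared category claims any one of her categories, if she has one. An individual with exactly one shared category claims it. Given these claims, the flexible members of $g$ attached to $B_{gh}$ choose claims in that block to maximize the number of its positions that $g$ wins under O&A. These maximization problems are separate across blocks.

Let $n_g$ be the payoff of $g$ at $d^*$. By oversubscription every reserved position is filled, so $\sum_g n_g=\sum_v q^v$.

We show that $d^*$ guarantees $n_g$. Let $g$ play its part of $d^*$, let the others claim anything, and let $\mu$ be any lawful matching for the resulting profile. Obtain $d'$ from $d^*$ by letting each flexible individual outside $g$ who holds a shared position under $\mu$ claim that category.

If $g$ uses $v$, then every holder of $v$ under $\mu$ claims $v$ at $d'$. So if a member of $g$ claims $v$ and is unselected under $\mu$, then by (L) at least $q^v$ better contenders claim $v$ at $d'$. She is therefore unselected by O&A at $d'$. Hence $g$ does at least as well under $\mu$ as under O&A at $d'$.

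Among the categories that $g$ uses, $d'$ differs from $d^*$ only in blocks of the form $B_{hg}$. At both profiles, such a block is filled entirely by members of $g$ and $h$. The share of $h$ in it is maximal at $d^*$, so the share of $g$ is no smaller at $d'$. This proves the guarantee.

The guarantees add up to the total capacity. Hence $d^*$ is an equilibrium under every lawful rule, and every equilibrium gives the shares $(n_g)$.

If there are no bridges, nobody is flexible and $d^*$ does not depend on scores. Each shared category then goes to its best members among the contenders, and each other category is filled by its only user. These are the shares obtained by processing the shared categories first.

**Necessity.** In the markets below, $q^o=0$ and all unnamed categories have no positions.

*Suppose (a) fails* for a bridge $\{u,v\}$ of $g$. Then there are distinct communities $h,h'\ne g$ such that $h$ uses $u$ and $h'$ uses $v$. Let $q^u=q^v=1$. The best individual is in $g$ and belongs to both categories. The other two are a member of $h$ belonging only to $u$ and a member of $h'$ belonging only to $v$.

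Let the latter two claim their categories. Either single claim by the best individual completes an equilibrium, and the two equilibria have different shares.

*Suppose (a) holds and (b) fails.* Then $g$ has a bridge $\{u,v\}$ and some $h\ne g$ has a bridge $\{v,w\}$. By (a), both communities use all of $u$, $v$ and $w$.

If $u\ne w$, let $q^u=q^w=2$ and $q^v=4$. The four best individuals are two members of $g$ belonging to $\{u,v\}$ and two members of $h$ belonging to $\{v,w\}$. The rest belong to one category each. From best to worst, their communities are

$$u:\ h,g;\qquad v:\ h,h,g,g;\qquad w:\ g,h.$$

Under single claims, suppose that $a$ flexible members of $g$ and $b$ flexible members of $h$ claim $v$. Of the eight positions, $g$ obtains:

| | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|
| $a=0$ | 4 | 4 | 3 |
| $a=1$ | 3 | 3 | 3 |
| $a=2$ | 3 | 4 | 4 |

Let $C^g$ be a rule that always picks a lawful matching with the most members of $g$, and define $C^h$ likewise.

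Under $C^g$, community $g$ guarantees four positions by claiming everything. To see this, fix the claims of $h$ and reduce each nonempty one to a single category. Every column contains a 4, and empty claims by $h$ cannot hurt $g$ under O&A. So some single claims for $g$ give it at least four positions. That O&A matching selects every flexible individual with a nonempty claim, so it is also lawful for the unreduced claims.

Every row contains a 3, so the same argument shows that $h$ guarantees five positions under $C^h$. Determinacy would require $n_g\ge4$ and $n_h\ge5$, which is impossible.

If $u=w$, let $q^u=q^v=2$. The two best individuals, one from each community, belong to both categories. Each category also has two single-category members, the better from $g$ and the worse from $h$. Under single claims, $g$ obtains three positions if the two best individuals claim different categories, and two otherwise. As above, $g$ guarantees three positions under $C^g$ and $h$ guarantees two under $C^h$, but only four exist. ∎

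### B.4. Proof of Theorem 3

**Upper bound.** Constants $C,C_1,C_2$ depend only on $(k,L,\alpha)$, and $C$ may change from line to line. Since $|S\triangle M|\le2q$, we may assume that $q$ exceeds any such constant. We use the Efron–Stein, symmetrization and Chernoff inequalities (see Boucheron, Lugosi, and Massart, 2013), and Doob's $L^2$ inequality.

Fix an equilibrium, and keep the notation $x_i$ and $X_v$ of Appendix A. The pairs $(d_i,x_i)$ are independent. For each category $v$, define:

- $n_v$, the expected number of claimants of $v$;
- $N_v(t)$, the number of its claimants with $x_i\le t$, and $m_v(t)=\mathbb EN_v(t)$;
- $O_v$, the number of its claimants who receive open positions.

By (A1),

$$n_v(t-t')/L\le m_v(t)-m_v(t')\le Ln_v(t-t')\qquad(0\le t'\le t\le1).\tag{1}$$

The cutoff $X_v$ is the first $t$ at which $N_v(t)\ge O_v+q^v$, or $1$ if there is none. Let $X_v^{-i}$ be the cutoff in the market without $i$. Almost surely, a claimant $i$ of $v$ is selected exactly when $x_i<X_v^{-i}$.

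Put $b_v=\mathbb EO_v+q^v\in[\alpha q,q]$. If $n_v>b_v$, define $t_v$ by $m_v(t_v)=b_v$. Otherwise put $t_v=1$. Then $m_v(t_v)\le b_v$, and (1) gives

$$n_vt_v\le Lq,\qquad\text{and}\qquad n_vt_v\ge\alpha q/L\ \text{ if }t_v<1.\tag{2}$$

**Step 1: fluctuations.** Define

$$D=\sqrt q+2+\max_v\Big(|O_v-\mathbb EO_v|+\sup_{0\le t\le\min\{1,2t_v\}}|N_v(t)-m_v(t)|\Big),\qquad\delta=\frac{L^2D}{\alpha q}.$$

Resampling $(d_i,x_i)$ changes $O_v$ by at most one, and only if $i$ holds an open position before or after. By Efron–Stein,

$$\operatorname{Var}O_v\le\sum_i\Pr(i\text{ holds an open position})\le q.$$

Symmetrization turns $N_v-m_v$ into a process that, given the data, is a simple random walk with one step per claimant. By Doob's inequality, the second moment of the supremum in $D$ is thus at most $16\,m_v(\min\{1,2t_v\})\le32L^2q$. Consequently,

$$\mathbb ED^2\le Cq,\qquad\mathbb E\delta^2\le C/q,\qquad\delta\ge1/\sqrt q.\tag{3}$$

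**Step 2: cutoffs concentrate.** Let $X$ be $X_v$ or any $X_v^{-i}$. We claim that

$$\delta\le\tfrac12\quad\Longrightarrow\quad|X-t_v|\le\delta t_v.\tag{4}$$

Deleting one individual changes each of $N_v(t)$ and $O_v$ by at most one. So in either market, for $t\le\min\{1,2t_v\}$, the quantity $N_v(t)-O_v-q^v$ differs from $m_v(t)-b_v$ by less than $D$.

If $(1+\delta)t_v<1$, then (1) and (2) give

$$m_v((1+\delta)t_v)-b_v\ge\delta\alpha q/L^2=D.$$

Hence $X\le(1+\delta)t_v$, an inequality that is trivial when $(1+\delta)t_v\ge1$. In the other direction, (1) gives

$$m_v((1-\delta)t_v)\le(1-\delta/L^2)\,m_v(t_v)\le(1-\delta/L^2)\,b_v\le b_v-D.$$

Hence $X\ge(1-\delta)t_v$, which proves (4).

We also need a tail bound. Let $\Lambda=2L^2/\alpha$. For $\Lambda t_v\le t<1$, inequalities (1) and (2) give $m_v(t)\ge2qt/(\Lambda t_v)\ge2q$. The event $X_v^{-i}>t$ implies $N_v(t)\le q$. By Chernoff's inequality, it has probability at most

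$$e^{-m_v(t)/8}\le e^{-qt/(4\Lambda t_v)}.$$

Integrating gives $\mathbb E(X_v^{-i}-\Lambda t_v)^+\le4\Lambda t_v/q$. Together with (3), (4) and Chebyshev's inequality, this yields

$$\mathbb E|X_v^{-i}-t_v|\le t_v\,\mathbb E\delta+\Lambda t_v\Pr(\delta>\tfrac12)+4\Lambda t_v/q\le Ct_v/\sqrt q.\tag{5}$$

**Step 3: incentives.** Fix $i$ and a signal of positive probability, and let $F$ be the conditional distribution function of $x_i$. The cutoff $X_v^{-i}$ is independent of her signal and score, so her payoff from claiming $v$ is $\mathbb EF(X_v^{-i})$. By (5), this is within $Ct_v/\sqrt q$ of $F(t_v)$.

Suppose she claims $v$ with positive probability, and let $w\in\rho_i$ satisfy $t_w>t_v$. Optimality of her claim implies

$$(t_w-t_v)/L\le F(t_w)-F(t_v)\le Ct_w/\sqrt q.$$

For large $q$, it follows that $t_w\le(1+C/\sqrt q)\,t_v$. This also holds trivially if $t_w\le t_v$. By (3) and (4), on the event $\delta\le\frac12$ the hypothesis of Lemma 3 therefore holds almost surely with $\gamma=1+C_1\delta$.

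**Step 4: counting.** By Lemma 3 and (4), there is a constant $C_2\ge2$ with the following property. When $\delta\le\frac12$, every $i\in S\triangle M$ who claims $v$ satisfies $|x_i-t_v|<C_2\delta t_v$.

When $\delta\le1/C_2$, this window lies within $[0,2t_v]$. By (1), (2) and the definition of $D$, the number of claimants of $v$ in it is at most

$$2C_2L\,\delta\,n_vt_v+2D\le CD.$$

An individual who belongs to no category is never in $S\triangle M$. Summing over categories and using (3), we obtain

$$\mathbb E|S\triangle M|\le C\,\mathbb ED+2q\Pr(\delta>1/C_2)\le C\sqrt q.$$

**Lower bound.** Take one caste category and EWS, with $q/2$ positions each and no open positions. Each category has $q/2$ members who belong to it alone, and $q$ further individuals belong to both. Scores are independent and uniform, and signals are uninformative. Every set of $q$ individuals is assignable, so $M$ consists of the $q$ best.

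Condition on the claims, and let $r\in[q/2,3q/2]$ be the number who claim EWS. Exactly $q/2$ of these are in $S$. If $Y$ of them are in $M$, then $|S\triangle M|\ge|Y-q/2|$.

The variable $Y$ is hypergeometric. The bounds $\binom nj\le2^n/\sqrt n$ and $\binom{2q}q\ge4^q/(2\sqrt q)$ give

$$\Pr(Y=y)=\frac{\binom ry\binom{2q-r}{q-y}}{\binom{2q}q}\le\frac{2\sqrt q}{\sqrt{r(2q-r)}}<\frac3{\sqrt q}.$$

For $q\ge144$, it follows that

$$\Pr\big(|Y-q/2|\le\sqrt q/24\big)\le\Big(\frac{\sqrt q}{12}+1\Big)\frac3{\sqrt q}\le\frac12.$$

Hence $\mathbb E|S\triangle M|\ge\sqrt q/48$. ∎
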